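\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\boldeta}{\boldsymbol{\eta}}

\begin{document}

\title{Learning to detect a target before a deadline: the exact minimax exponent of best arm identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker must find a target among $K$ arms before a deadline. The target is the arm with the largest mean, the other arms need not be alike, all parameters are unknown, and every switch between arms uses up time. With three or more arms, no policy has the best error exponent at all configurations. One therefore fixes a benchmark and asks for the largest multiple of it that can be guaranteed everywhere. This minimax constant is determined here exactly, for every $K$, for Gaussian and for Bernoulli arms, and for every benchmark whose square root is a symmetric, concave and homogeneous function of the gaps. It is the value of a concave maximisation over probability vectors of length $K$. An explicit policy attains it with fewer than $K^2+K$ switches, using only comparisons of sample means. The same policy is optimal in every vector exponential family in the limit of weak signals. Two consequences for Gaussian arms are the following. The largest factor by which a policy can improve on uniform sampling at all configurations is $2K\theta_K$, where $\theta_1=1/2$ and $\theta_j=\theta_{j-1}(1-\theta_{j-1})$. The largest fraction of the fixed-confidence rate that can be kept under a deadline is $2\sqrt2-2$ for three arms, and $1/(\log K+O(1))$ in general.
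\end{abstract}

\section{Introduction}

We study the search for a target among $K$ arms in the \textit{fixed budget} setting, where a decision is due by a deadline. The arms produce observations from an exponential family with unknown parameters. The target is the arm on which a known feature has the largest mean. The other arms, the distractors, may differ from one another. One arm is observed at a time, and both observing and switching consume the budget. The aim is to make the probability of false detection decay as fast as possible with the deadline.

Our starting point is the oddball problem of Prabhu et al.~\cite{prabhu17}, which builds on \cite{chernoff} and \cite{vaidhiyan}. There the distractors are identical and the search may last as long as the evidence requires. The error probability then decays with the expected cost at a rate $D^*$ given by a change of measure, and switching costs do not lower this rate. The same holds with unequal distractors \cite{garivier,prabhu22}. We ask how much of this rate is left when the search must end on time.

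This is the problem of fixed-budget best arm identification. Audibert et al.~\cite{audibert} introduced successive rejects, which guarantees an exponent of order $1/(H\log K)$, where $H$ is the sum of the inverse squared gaps. Carpentier and Locatelli~\cite{carpentier} showed that the factor $\log K$ is needed. Wang et al.~\cite{wang} sharpened the analysis and proposed adaptive rejection times. Qin~\cite{qin} asked whether one policy can be optimal everywhere, and whether uniform sampling can be beaten everywhere. Degenne~\cite{degenne} and Goldberger~\cite{goldberger} answered the first question in the negative. In particular, \cite{goldberger} shows that no policy for Gaussian arms guarantees more than the fraction $(1+\sum_{j=3}^K(1+\sqrt{j-1})^{-2})^{-1}$ of $D^*$. Imbens et al.~\cite{imbens} answered the second question in the affirmative, by tuning the schedule of successive rejects.

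The minimax formulation that we use is that of Komiyama et al.~\cite{komiyama}. They gave a converse based on one change of measure, which they could attain only under an additional condition. They also gave an attainable rate, defined as a limit of optimisation problems over functions of the history. To our knowledge, the minimax constant has not been evaluated for any $K\ge3$ with any of the following standard benchmarks.
\begin{itemize}
\item The Gaussian fixed-confidence rate $D^*$, which is also the exponent of the best non-adaptive allocation chosen with knowledge of the means \cite{glynn}.
\item The reciprocal of the complexity $H$.
\item The exponent of uniform sampling on Gaussian arms.
\end{itemize}
The square root of each of these is concave in the gaps. We solve the problem for all benchmarks of this kind.

\subsection{Our contributions}
\begin{itemize}
\item We determine the minimax constant for every $K$, for Gaussian and Bernoulli arms (Theorem \ref{thm:main}). The converse based on one change of measure turns out to be tight.
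\item We give an explicit policy that attains the constant. Its number of switches does not grow with the deadline. For $K\ge 3$, no schedule of successive rejects attains the constant.
\item We show that the same constant and the same policy are optimal for weak signals in any vector exponential family.
\item We obtain closed forms for all benchmarks when $K=3$, and for all $K$ when the benchmark is uniform sampling.
\end{itemize}
The converse refines a construction in \cite{goldberger}. The main novelty is the policy and the variance inequality behind it (Proposition \ref{prop:variance}).

\subsection{Overview of the proposed policy}
Successive rejects discards the lowest of $j$ arms at a time when all $j$ have the same number of samples. The converse suggests that this arm should instead be judged against \emph{all} the samples that the other $j-1$ arms will ever receive. The obstacle is that those later samples may reverse the ranking after the budget is spent.

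We therefore only set the lowest arm aside, and use its sample mean as a \emph{floor}. An arm that later falls through the floor is parked there at once. This preserves the ranking and saves part of the budget. The savings pay for a \emph{play-off} between the arms on the floor and the winner among the arms above it. We show that the play-off always makes up for the samples that were not taken.

\section{Preliminaries and overview of main result}

\subsection{Exponential family basics}
Consider a minimal exponential family
\[
f(x|\boldeta)=f_0(x)\exp\big(\boldeta^T\mathbf T(x)-A(\boldeta)\big),\qquad \boldeta\in\Psi,
\]
with $\Psi\subset\mathbb R^d$ open and convex. A known vector $\mathbf c\ne0$ defines the feature $Y=\mathbf c^T\mathbf T(X)$, whose mean is $\mu(\boldeta)=\mathbf c^T\nabla A(\boldeta)$. Fix a reference point $\boldeta_0\in\Psi$, and let $\sigma^2=\mathbf c^T\nabla^2A(\boldeta_0)\mathbf c>0$ be the variance of $Y$ there. We call the family \emph{$\sigma$-sub-Gaussian} if
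\[
\log E_{\boldeta}\,e^{s(Y-\mu(\boldeta))/\sigma}\le s^2/2\qquad\text{for all } s\in\mathbb R,\ \boldeta\in\Psi .
\]
The Gaussian family with fixed variance $\sigma^2$ has this property. By Hoeffding's lemma, so does the Bernoulli family, with the fair coin as reference and $\sigma=1/2$.

Taylor's theorem applied to $A$ gives two facts for an arbitrary family. First, for small real $z$ there is a point $\boldeta(z)$ on the line $\boldeta_0+\mathbb R\mathbf c$ with mean $\mu(\boldeta_0)+\sigma z$, and the relative entropy satisfies
\begin{equation}\label{eq:localKL}
D(\boldeta(z)\|\boldeta(z'))=(1+o(1))(z-z')^2/2\qquad\text{as } z,z'\to0 .
\end{equation}
Second, for each $\bar\sigma>\sigma$ there are $s_0>0$ and a neighbourhood of $\boldeta_0$ on which
\begin{equation}\label{eq:mgf}
\log E_{\boldeta}\,e^{s(Y-\mu(\boldeta))/\bar\sigma}\le s^2/2\qquad\text{for } |s|\le s_0 .
\end{equation}

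\subsection{Problem model}
Let $K\ge2$. A \emph{configuration} is a tuple $\psi=(\boldeta_1,\dots,\boldeta_K)$ in which one arm $i$, the target, has a strictly larger mean than the others. Write $\mu_l=\mu(\boldeta_l)$. The gaps are $\Delta_l=(\mu_i-\mu_l)/\sigma$ for $l\ne i$. Each pull of arm $l$ gives an independent observation from $f(\cdot|\boldeta_l)$. For $U\subset\Psi$, the notation $\psi\in U^K$ refers to the configurations with all parameters in $U$. We write $\mathcal P(K)$ for the set of probability vectors of length $K$.

\subsection{Costs}
A pull costs one unit. As in \cite{prabhu17}, a switch from arm $a$ to arm $a'$ costs $g(a,a')\in[0,g_{\max}]$, with $g(a,a)=0$. A policy $\pi$ specifies, for each deadline $T$, an adaptive and possibly randomised rule that pulls arms and then declares an arm $\delta$. Its total cost must never exceed $T$. Its error exponent is
\[
e_\pi(\psi)=\liminf_{T\to\infty}-\frac1T\log P_\psi(\delta\ne i).
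\]

\subsection{Benchmarks}
\begin{assumption}\label{ass:G}
The benchmark is $B(\psi)=G(\Delta)^2/2$, where $G:(0,\infty)^{K-1}\to(0,\infty)$ is symmetric, concave and homogeneous of degree one, and $G(\Delta)/\min_l\Delta_l$ is bounded.
\end{assumption}
The boundedness condition only excludes a trivial case. Without it, the proof of Proposition \ref{prop:converse} shows that no positive multiple of $B$ can be guaranteed. Our three examples are
\begin{equation}\label{eq:examples}
G_{\min}=\min_{l\ne i}\Delta_l,\qquad
G_H=\Big(\sum_{l\ne i}\Delta_l^{-2}\Big)^{-1/2},\qquad
G_*=\max_{v\in\mathcal P(K)}\min_{l\ne i}\frac{\Delta_l}{\sqrt{1/v_i+1/v_l}} .
\end{equation}
For Gaussian arms, $G_*^2/2=D^*$ \cite{garivier}, and uniform sampling has exponent $G_{\min}^2/(4K)$ \cite{imbens}. The first two functions are well known to be concave. For the third, the set $\{G_*\ge1\}$ is the projection of
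\[
\big\{(\Delta,v):\ \Delta_l\ge\|(v_i^{-1/2},v_l^{-1/2})\|_2\ \text{ for all } l\ne i\big\},
\]
which is convex. A positive function that is homogeneous of degree one and has a convex superlevel set is concave.

Under Assumption \ref{ass:G}, $G$ is superadditive and continuous, and hence nondecreasing in each gap. For $2\le j\le K$, define
\[
G_j(\Delta_1,\dots,\Delta_{j-1})=\lim_{L\to\infty}G(\Delta_1,\dots,\Delta_{j-1},L,\dots,L).
\]
This describes the benchmark when only $j$ arms are in contention. Each $G_j$ is finite, positive, symmetric, concave and homogeneous. Moreover $G_K=G$ and
\begin{equation}\label{eq:nested}
G_{j+1}(\Delta_1,\dots,\Delta_j)\le G_j(\Delta_1,\dots,\Delta_{j-1}).
\end{equation}

\subsection{Informal preview of the main result}
For a nonnegative vector $w$ of length $K$ and $\Delta\in\mathbb R^{j-1}$, let
\begin{equation}\label{eq:V}
V_j(w,\Delta)=\min_{y\in\mathbb R}\Big[w_jy^2+\sum_{l<j}w_l(\Delta_l-y)^2\Big].
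\end{equation}
We will show that the largest multiple of $B$ that a policy can guarantee is
\begin{equation}\label{eq:rho}
\rho^*=\max_{w\in\mathcal P(K)}\ \min_{2\le j\le K}\ \inf_{\Delta\in(0,\infty)^{j-1}}\frac{V_j(w,\Delta)}{G_j(\Delta)^2}.
\end{equation}
The objective is an infimum of linear functions of $w$. It is therefore concave and upper semicontinuous, and the maximum is attained.

For Gaussian arms, $V_j/2$ is the least relative entropy at which a target and $j-1$ distractors can be made to look alike. The minimising $y$ is a pooled mean, as in the formula for $D^*$ in \cite[Prop.~3]{prabhu17}. Thus (\ref{eq:rho}) says that the search is governed by nested oddball problems of sizes $2,\dots,K$, which must share one allocation.

\section{The converse (Upper bound on the exponent)}

\subsection{The upper bound}
We use a reference configuration whose gaps lie on widely separated scales, as in \cite{goldberger}. The alternatives of level $j\ge3$ in that work move arm $j$ alone. Ours move the leading $j$ arms together, which is needed for a tight bound.

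\begin{proposition}\label{prop:converse}
For every exponential family, every neighbourhood $U$ of $\boldeta_0$ and every policy $\pi$,
\[
\inf_{\psi\in U^K}\frac{e_\pi(\psi)}{B(\psi)}\le\rho^* .
\]
\end{proposition}

\begin{IEEEproof}
Suppose that $e_\pi\ge\rho B$ on $U^K$, with $\rho>0$. Identify a small vector $z\in\mathbb R^K$ with the configuration $(\boldeta(z_1),\dots,\boldeta(z_K))$. For large $L$, let $x_l=-L^{2(l-K-1)}$. The target of $x$ is arm $1$, and $P_x(\delta=1)\to1$ because $e_\pi(x)>0$.

Let $N_l$ be the number of pulls of arm $l$. The chain rule and the data processing inequality for relative entropy \cite[Lemma~1]{kaufmann} give
\[
\sum_lE_x[N_l]\,D(\boldeta(x_l)\|\boldeta(z_l))\ \ge\ P_x(\delta=1)\log\frac1{P_z(\delta=1)}-\log2 .
\]
Take a sequence of deadlines along which $(E_x[N_l]/T)_l$ converges, and let $w^L\in\mathcal P(K)$ dominate the limit. For every $z$ in $U^K$ whose target is not arm $1$, we obtain
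\begin{equation}\label{eq:com}
\rho B(z)\le e_\pi(z)\le\sum_lw_l^L\,D(\boldeta(x_l)\|\boldeta(z_l)).
\end{equation}

Now let $L\to\infty$ along a sequence on which $w^L\to w$. Fix $j\ge2$, $\Delta\in(0,\infty)^{j-1}$ and $y\in\mathbb R$. With $t=L^{2(j-K)-1}$, set
\[
z_l=t(y-\Delta_l)\ \ (l<j),\qquad z_j=ty,\qquad z_l=x_l\ \ (l>j).
\]
The ratio $x_l/t=-L^{2(l-j)-1}$ tends to $0$ for $l\le j$ and to $-\infty$ for $l>j$. Hence $z$ eventually lies in $U^K$ and has target $j$, and $B(z)/t^2\to G_j(\Delta)^2/2$. Dividing (\ref{eq:com}) by $t^2/2$ and using (\ref{eq:localKL}), we get
\[
\rho\,G_j(\Delta)^2\le w_jy^2+\sum_{l<j}w_l(\Delta_l-y)^2 .
\]
The vector $w$ does not depend on $j$, $\Delta$ or $y$. So $\rho\le\rho^*$.
\end{IEEEproof}

\subsection{A closer look at the constant $\rho^*$}
The next result supplies the sampling proportions of the policy and the linear statistics used in its analysis. For a nonnegative vector $\lambda$, write $|\lambda|$ for the sum of its entries and $\mathcal C(\lambda)$ for the convex hull of its permutations.

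\begin{proposition}\label{prop:structure}
We have $0<\rho^*<\infty$, and (\ref{eq:rho}) has a maximiser with $w_1\ge\dots\ge w_K>0$. For this $w$ and each $j\ge2$, there is a nonzero $\lambda^{(j)}\in[0,\infty)^{j-1}$ such that
\begin{equation}\label{eq:signal}
\nu^T\Delta\ge G_j(\Delta)\qquad\text{for all }\nu\in\mathcal C(\lambda^{(j)}),\ \Delta\in(0,\infty)^{j-1},
\end{equation}
and
\begin{equation}\label{eq:noise}
\frac{|\lambda^{(j)}|^2}{w_j}+\sum_{l<j}\frac{(\lambda_l^{(j)})^2}{w_l}\le\frac1{\rho^*}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
For uniform $w$ we have $V_j(w,\Delta)\ge\Delta_1^2/(2K)$, while $G_j(\Delta)\le G_2(1)\Delta_1$. So $\rho^*>0$. The term $j=2$ shows that $\rho^*$ is finite. A maximiser has no zero entry, since $w_j=0$ gives $V_j(w,\mathbf 1)=0$ for $j\ge2$, and $w_1=0$ gives $V_2=0$.

Let $w$ be a maximiser with $w_r<w_{r+1}$, and let $\tilde w$ be obtained by swapping these two entries. We check that $V_j(\tilde w,\cdot)\ge\rho^*G_j^2$ for every $j\ge 2$. For $j<r$ nothing changes. For $j=r$ the left side does not decrease. For $j>r+1$ the claim follows from the symmetry of $G_j$. For $j=r+1$ and $r=1$, it holds because $V_2=\Delta_1^2w_1w_2/(w_1+w_2)$ is symmetric in $w_1,w_2$. For $j=r+1$ and $r\ge2$, drop the term $l=r$ in (\ref{eq:V}) and use (\ref{eq:nested}):
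\[
V_{r+1}(\tilde w,\Delta)\ge V_r(w,(\Delta_1,\dots,\Delta_{r-1}))\ge\rho^*G_r(\Delta_1,\dots,\Delta_{r-1})^2\ge\rho^*G_{r+1}(\Delta)^2 .
\]
So $\tilde w$ is a maximiser too, and finitely many swaps sort it.

Fix $j$. Carrying out the minimisation in (\ref{eq:V}) gives
\begin{equation}\label{eq:quadratic}
V_j(w,\Delta)=\Delta^T\Sigma^{-1}\Delta,\qquad \Sigma=\operatorname{diag}(1/w_1,\dots,1/w_{j-1})+\mathbf 1\mathbf 1^T/w_j .
\end{equation}
The open ellipsoid $\{V_j(w,\cdot)<\rho^*\}$ contains the origin and is disjoint from the convex set $\{G_j\ge1\}$. By separation, there is a $\lambda$ with $\lambda^T\Delta<1$ on the first set and $\lambda^T\Delta\ge1$ on the second. The first property gives $\rho^*\lambda^T\Sigma\lambda\le1$, which is (\ref{eq:noise}) once $\lambda$ is known to be nonnegative. By homogeneity, the second gives $\lambda^T\Delta\ge G_j(\Delta)>0$ for all positive $\Delta$. Hence $\lambda$ is nonnegative and nonzero. This last inequality extends to the permutations of $\lambda$ by the symmetry of $G_j$, and then to their convex hull.
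\end{IEEEproof}

\section{Successive Rejects with Floors and Play-offs}

\subsection{Notations}
Fix $w$ as in Proposition \ref{prop:structure}. The \emph{quotas} are
\[
q_j=\big\lfloor w_j\,(T-(K^2+K)g_{\max})\big\rfloor,\qquad 1\le j\le K .
\]
We assume that $T$ is large enough for $q_K\ge1$; otherwise the policy declares arm $1$ at once. Write $q^{(j)}=(q_1,\dots,q_j)$. Let $\bar Y_l(n)$ be the average of the first $n$ feature values from arm $l$.

For vectors $n$ and $q$ of the same length, write $n\preceq q$ if, for every $r$, the sum of the $r$ largest entries of $n$ is at most that of $q$. This relation is preserved when entries of $n$ are decreased, and when pairs of vectors are concatenated. If $n\preceq q$, there is a unique $h\ge\min_ln_l$ with
\[
\sum_l\max(n_l,h)=\sum_lq_l .
\]
We call $h$ the \emph{water level}, and the vector $n'_l=\max(n_l,h)$ the \emph{filling} of $n$ with respect to $q$.

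\begin{lemma}\label{lem:fill}
If $n\preceq q$, then the filling satisfies $n'\preceq q$.
\end{lemma}
\begin{IEEEproof}
Let $j$ be the common length, and let $r_0$ be the number of entries of $n$ above $h$. For $r\le r_0$, the $r$ largest entries of $n'$ are those of $n$. On $r_0\le r\le j$, the sum of the $r$ largest entries of $n'$ is affine in $r$, while that of $q$ is concave in $r$. The required inequality holds at $r=r_0$ and at $r=j$, and hence in between.
\end{IEEEproof}

\subsection{The policy $\pi_{FP}$}
To \emph{run an arm to $h$ over the floor $b$} means to pull it until its total number of pulls is at least $\lfloor h\rfloor$, with one exception. If a pull leaves its sample mean below $b$, the run ends and the arm is \emph{parked}. Sample means always use all the observations of the arm so far.

The policy is built on a recursive procedure. It takes a set $S$ of arms and a floor $b$, and returns a set of parked arms and at most one survivor.

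\vspace*{.3cm}\hrule\vspace*{.2cm}
\noindent\textit{Procedure} $\mathrm{Search}(S,b)$:
\vspace*{.2cm}\hrule\vspace*{.2cm}
\begin{enumerate}
\item \textit{Equal sampling.} While $|S|\ge2$ and some arm of $S$ has fewer than $q_{|S|}$ pulls, run one such arm to $q_{|S|}$ over the floor $b$, and remove it from $S$ if it is parked. If $|S|=1$ after this loop, return that arm as the survivor, together with the parked arms.
\item \textit{A new floor.} Let $j=|S|$. Let $\ell\in S$ be an arm with the least sample mean, and let $b'$ be that mean. Call $\mathrm{Search}(S\setminus\{\ell\},b')$.
\item \textit{Play-off.} Let $h$ be the water level of the current counts $(n_l)_{l\in S}$ with respect to $q^{(j)}$. The \emph{entrants} are $\ell$ and all arms returned by the call in Step 2, whether parked or surviving. Run each entrant to $h$ over the floor $b$. Among the entrants not parked in these runs, if there are any, one with the largest sample mean is the survivor and the others are \emph{eliminated}.
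\item Return the survivor, if there is one, and the arms parked in Steps 1 and 3.
\end{enumerate}
\noindent\textit{Policy} $\pi_{FP}$: call $\mathrm{Search}(\{1,\dots,K\},-\infty)$ and declare the survivor.
\vspace*{.2cm}\hrule\vspace*{.3cm}

No arm can be parked on the floor $-\infty$, so the outermost call always has a survivor. The policy depends on the benchmark only through $w$. It uses neither $\sigma$ nor the form of the distributions.

\section{Achievability preliminaries}
We establish four facts in turn. Their proofs are in Appendix \ref{app:analysis}.

\subsubsection{Meeting the deadline}
\begin{proposition}\label{prop:deadline}
At the start of each play-off, the counts satisfy $n_l\ge q_j$ for all $l\in S$ and $(n_l)_{l\in S}\preceq q^{(j)}$. In particular, the water level exists. The policy makes fewer than $K^2+K$ switches, and its total cost is at most $T$.
\end{proposition}

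\subsubsection{False detection}
An error requires two events, one before a play-off and one after it.
\begin{proposition}\label{prop:error}
Suppose that each pull of an arm that already has at least $q_K$ pulls changes its sample mean by at most $\epsilon$. If the target $i$ is not declared, then there exist a set $S\ni i$ of $j\ge2$ arms, integers $n_l\ge q_j$ with $n=(n_l)_{l\in S}\preceq q^{(j)}$, an arm $k\in S\setminus\{i\}$ and an arm $p\in\{i,k\}$ such that
\begin{equation}\label{eq:two-events}
\bar Y_p(n_p)\le\bar Y_l(n_l)+K\epsilon\ \text{ for all } l\in S,\qquad
\bar Y_i(\lfloor n_i'\rfloor)\le\bar Y_k(\lfloor n_k'\rfloor).
\end{equation}
Here $n'$ is the filling of $n$ with respect to $q^{(j)}$.
\end{proposition}

\subsubsection{A variance inequality}
We will combine the two events in (\ref{eq:two-events}) into one linear statistic. The left side of the next inequality is its variance. The right side is the variance that the converse allows.

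\begin{proposition}\label{prop:variance}
Let $S$ be a set of $j\ge2$ arms, and let $i\in S$. Let $n=(n_l)_{l\in S}$ satisfy $n_l\ge q_j$ and $n\preceq q^{(j)}$. Let $n'$ be its filling, and put $\tau_l=1/n_l-1/n_l'$. For every nonzero $\lambda\in[0,\infty)^{j-1}$ there is a $\nu\in\mathcal C(\lambda)$, indexed by $S\setminus\{i\}$, such that for all $k\in S\setminus\{i\}$ and $p\in\{i,k\}$,
\begin{equation}\label{eq:variance}
\frac{|\lambda|^2}{n_i'}+\sum_{l\ne i}\frac{\nu_l^2}{n_l'}+\sum_{l\ne i,k}\nu_l^2\tau_l+(|\lambda|-\nu_k)^2\tau_p
\ \le\ \frac{|\lambda|^2}{q_j}+\sum_{l<j}\frac{\lambda_l^2}{q_l}.
\end{equation}
The sums on the left are over arms of $S$.
\end{proposition}

\subsubsection{Achievability}
\begin{proposition}\label{prop:achieve}
There is a constant $C$, depending only on $G$, with the following property. Suppose that every arm of $\psi$ satisfies (\ref{eq:mgf}) for some common $\bar\sigma>0$ and $s_0>0$. Put $\bar G=\sigma G(\Delta)/\bar\sigma$. Then
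\[
e_{\pi_{FP}}(\psi)\ \ge\ \frac{\rho^*\bar G^2}{2}\Big(1-\frac{C\bar G}{s_0}\Big).
\]
\end{proposition}

\section{The main result}

\begin{theorem}\label{thm:main}
Let $K\ge2$, let the benchmark $B$ satisfy Assumption \ref{ass:G}, and let $\rho^*$ be given by (\ref{eq:rho}).
\begin{enumerate}
\item[(a)] If the family is $\sigma$-sub-Gaussian, and in particular for Gaussian and for Bernoulli arms,
\[
\max_\pi\ \inf_\psi\frac{e_\pi(\psi)}{B(\psi)}\ =\ \inf_\psi\frac{e_{\pi_{FP}}(\psi)}{B(\psi)}\ =\ \rho^* .
\]
\item[(b)] For every exponential family, as the neighbourhood $U$ shrinks to $\boldeta_0$,
\[
\lim_{U\downarrow\boldeta_0}\ \sup_\pi\ \inf_{\psi\in U^K}\frac{e_\pi(\psi)}{B(\psi)}\ =\ \lim_{U\downarrow\boldeta_0}\ \inf_{\psi\in U^K}\frac{e_{\pi_{FP}}(\psi)}{B(\psi)}\ =\ \rho^* .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Proposition \ref{prop:converse}, none of these quantities exceeds $\rho^*$. By Proposition \ref{prop:deadline}, $\pi_{FP}$ meets the deadline. For (a), apply Proposition \ref{prop:achieve} with $\bar\sigma=\sigma$ and let $s_0\to\infty$. This gives $e_{\pi_{FP}}\ge\rho^*B$ everywhere.

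For (b), fix $\bar\sigma>\sigma$ and take $s_0$ from (\ref{eq:mgf}). As $U$ shrinks, $\bar G\to0$ uniformly on $U^K$. So the limit for $\pi_{FP}$ is at least $\rho^*\sigma^2/\bar\sigma^2$. Now let $\bar\sigma\downarrow\sigma$.
\end{IEEEproof}

The proof of Proposition \ref{prop:achieve} uses the distributions only through (\ref{eq:mgf}). Hence the Bernoulli constant is also the exact minimax constant over all distributions on $[0,1]$.

\section{Examples}
Let $\gamma_j=G_j(1,\dots,1)^2$. This number corresponds to one target among $j-1$ identical distractors. Define
\[
s_1=2\gamma_2,\qquad s_j=\frac{s_{j-1}^2}{s_{j-1}-\gamma_j}\ \ (2\le j\le K),\qquad
\bar s_K=4\gamma_2+\sum_{j=3}^K\frac{j}{j-1}\gamma_j .
\]
By an \emph{elimination policy} we mean successive rejects with an arbitrary schedule, as in \cite{imbens}. Such a policy fixes $v_1=v_2\ge\dots\ge v_K>0$ with sum at most one. For $j=K,\dots,2$, it brings the remaining $j$ arms to $v_jT+o(T)$ pulls each and discards the one with the least sample mean.

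\begin{proposition}\label{prop:explicit}
For $K\ge3$ we have $s_K\le1/\rho^*<\bar s_K$. The first inequality is an equality if $K=3$, and also if $G=G_{\min}$. On Gaussian arms, no elimination policy guarantees a multiple of $B$ larger than $1/\bar s_K$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:explicit}.
\end{IEEEproof}

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item[(a)] For Gaussian arms, the largest factor by which a policy can exceed the exponent of uniform sampling at every configuration is $2K\theta_K$, where $\theta_1=1/2$ and $\theta_j=\theta_{j-1}(1-\theta_{j-1})$. This factor is $9/8$ for $K=3$ and $39/32$ for $K=4$, and it tends to $2$.
\item[(b)] For Gaussian arms, the largest fraction of $D^*$ that can be guaranteed is $2\sqrt2-2$ for $K=3$, and $1/(\log K+O(1))$ as $K\to\infty$.
\item[(c)] For Bernoulli arms, let $H=\sum_{l\ne i}(\mu_i-\mu_l)^{-2}$. The largest multiple of $1/H$ that can be guaranteed is $7/16$ for $K=3$, and $2/(\log K+O(1))$ as $K\to\infty$.
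\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For $G_{\min}$ we have $\gamma_j=1$, so $1/s_j=\theta_j$. Also $s_j-s_{j-1}=1+1/(s_{j-1}-1)\to1$. Uniform sampling has exponent $B/(2K)$, which gives (a). (For $K=2$, (\ref{eq:rho}) gives $\rho^*=1/4$ directly.)

For $G_*$ and $G_H$, the function $G_j$ is the corresponding function for $j$ arms. Thus $\gamma_j=(1+\sqrt{j-1})^{-2}$ and $\gamma_j=1/(j-1)$, respectively, and $1/s_3$ equals $2\sqrt2-2$ and $7/32$. In both cases $\gamma_j=1/j+O(j^{-3/2})$. Since $s_j>s_{j-1}+\gamma_j$ and $s_K<\bar s_K$, both $s_K$ and $\bar s_K$ equal $\log K+O(1)$. In (c) we have $\sigma=1/2$, so $B=2/H$.
\end{IEEEproof}

For every $K$, the exact constants in (b) and (c) are $\rho^*$ and $2\rho^*$, computed from (\ref{eq:rho}) with $G_*$ and $G_H$. Table \ref{tab:three} lists the solutions for three arms. For comparison, the bound of \cite{goldberger} on the last row is $0.854$.

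\begin{table}[h]
\centering
\caption{Exact solutions for $K=3$}
\label{tab:three}
\begin{tabular}{c|c|c|c}
Benchmark & $\rho^*$ & Optimal $w$ & $1/\bar s_3$\\ \hline
$G_{\min}$ & $3/16$ & $(3/8,\ 3/8,\ 1/4)$ & $2/11$\\
$G_H$ & $7/32$ & $(7/16,\ 7/16,\ 1/8)$ & $4/19$\\
$G_*$ & $2\sqrt2-2\approx0.828$ & $(\sqrt2-1,\ \sqrt2-1,\ 3-2\sqrt2)$ & $\approx0.795$
\end{tabular}
\end{table}

\section{Summary}
We determined the exact minimax error exponent of the search for a target under a deadline, for every number of arms and every concave benchmark. A reference configuration with gaps on separate scales gives the converse. A policy that parks arms on floors, and spends the savings on play-offs, attains it with a bounded number of switches.

The optimality is in the minimax sense, and does not exclude improvements at individual configurations. For families that are not $\sigma$-sub-Gaussian, such as the Poisson family, we have established it only for weak signals. Concavity is used only to obtain (\ref{eq:signal}). We do not know whether (\ref{eq:rho}) remains exact for non-concave benchmarks, such as the one derived from the complexity $H_2$ of \cite{audibert}.

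\appendices
\section{Proofs in the analysis}\label{app:analysis}

\subsection{Proof that the deadline is met (Proposition \ref{prop:deadline})}
A call on a set of $j_0$ arms starts with all counts at most $q_{j_0}$. This is clear for the outermost call. It holds for an inner call because every arm of $S$ has exactly $q_j\le q_{j-1}$ pulls at the start of Step 2.

We show by induction on $j_0$ that the counts of these $j_0$ arms are $\preceq q^{(j_0)}$ when the call returns. Let $j=|S|$ after Step 1. The arms removed in that step have at most $q_{j_0},q_{j_0-1},\dots,q_{j+1}$ pulls, in order of removal. By concatenation, it suffices to show that the remaining $j$ arms end with counts $\preceq q^{(j)}$. This is immediate if $j=1$.

Let $j\ge2$. After the inner call, the arms of $S\setminus\{\ell\}$ have counts $\preceq q^{(j-1)}$ by induction, and $\ell$ has count $q_j$. So $n\preceq q^{(j)}$ at the start of the play-off, and clearly $n_l\ge q_j$. The play-off raises the counts to at most their filling. Lemma \ref{lem:fill} completes the induction.

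In particular, there are at most $\sum_jq_j\le T-(K^2+K)g_{\max}$ pulls. The calls form a single chain along which $|S|$ decreases. Each value $j\ge2$ of $|S|$ accounts for at most $j$ runs in Step 1 and at most $j$ runs in a play-off. So there are at most $K^2+K-2$ runs, and switches occur only between runs.\hfill\IEEEQED

\subsection{Proof of the description of errors (Proposition \ref{prop:error})}
Consider an inner call on a set of $j_0$ arms with floor $b$. These arms have at least $q_K$ pulls each, and their sample means start at or above $b$. We claim that their sample means stay at or above $b-j_0\epsilon$ throughout the call.

We use induction on $j_0$. In Step 1, a run ends as soon as the mean is below $b$, so all means stay at or above $b-\epsilon$. The arms that remain in $S$ have means at least $b$, so $b'\ge b$. By induction, their means are at least $b-(j_0-1)\epsilon$ during Step 2. In Step 3, the first pull of a run starts from a mean of at least $b-(j_0-1)\epsilon$, and each later pull starts from a mean of at least $b$. This proves the claim.

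By a second induction, every arm passed to a call is returned as parked, is returned as the survivor, or is eliminated in a play-off within the call. The outermost call parks no arm. So if $i$ is not declared, it is eliminated in some play-off.

Let $S$, $n$ and $b'$ refer to the start of that play-off, and let $k$ be its survivor. Neither $i$ nor $k$ was parked in the play-off, so both completed their runs. This gives the second inequality in (\ref{eq:two-events}).

The inner call returned at most one survivor. Hence some $p\in\{i,k\}$ is either $\ell$ or an arm returned as parked by the inner call. In both cases $\bar Y_p(n_p)\le b'$. By the claim applied to the inner call, $\bar Y_l(n_l)\ge b'-K\epsilon$ for all $l\in S$. This gives the first inequality. The conditions on $n$ follow from Proposition \ref{prop:deadline}.\hfill\IEEEQED

\subsection{Proof of the variance inequality (Proposition \ref{prop:variance})}
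By homogeneity, assume that $|\lambda|=1$. Let $h\ge q_j$ be the water level of $n$, and put
\[
\tau^*=\frac1{q_j}-\frac1{n_i'} .
\]
Since $n_i'\ge h$, every $l\in S$ satisfies
\begin{equation}\label{eq:tau}
0\le\tau_l\le\frac1{q_j}-\frac1h\le\tau^* .
\end{equation}

\noindent (i) \emph{A second filling.} Let $m=(n_l')_{l\ne i}$. By Lemma \ref{lem:fill}, $n'\preceq q^{(j)}$, and hence $m\preceq q^{(j-1)}$. Let $m^+$ be the filling of $m$ with respect to $q^{(j-1)}$. Its water level satisfies $h^+\ge\min_lm_l\ge h$. Let $R=\{l:m_l^+=h^+\}$, which is nonempty. Outside $R$ we have $m_l^+=m_l$. Comparing totals gives
\begin{equation}\label{eq:added}
\sum_{l\in R}(h^+-m_l)=n_i'-q_j .
\end{equation}
Since $\sum_{l\in R}m_l\ge q_j$, it follows that $|R|h^+\ge n_i'$.

\vspace*{.1in}
\noindent (ii) \emph{Choice of $\nu$.} Let $\nu$ be the unique minimiser of the strictly convex function $\sum_l\nu_l^2/m_l^+$ over $\mathcal C(\lambda)$.

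By Lemma \ref{lem:fill}, $m^+\preceq q^{(j-1)}$, and the two vectors have equal totals. The Hardy--Littlewood--P\'olya theorem then gives a doubly stochastic matrix $M$ with $m^+=Mq^{(j-1)}$. By Birkhoff's theorem, $M$ is a convex combination of permutation matrices, so $M\lambda\in\mathcal C(\lambda)$. (For both theorems, see \cite[Ch.~2]{marshall}.) The function $(x,y)\mapsto x^2/y$ is jointly convex, and therefore
\begin{equation}\label{eq:pool}
\sum_{l\ne i}\frac{\nu_l^2}{m_l^+}\le\sum_{l\ne i}\frac{(M\lambda)_l^2}{(Mq^{(j-1)})_l}\le\sum_{l<j}\frac{\lambda_l^2}{q_l}.
\end{equation}

If $m_l^+\le m_{l'}^+$, then $\nu_l\le\nu_{l'}$. Otherwise, swapping these two entries would give a different point of $\mathcal C(\lambda)$ with no larger objective. So $\nu$ is constant on $R$, equal to $a=\min_l\nu_l$, and $a|R|\le1$.

\vspace*{.1in}
\noindent (iii) \emph{The missing samples.} Use (\ref{eq:added}), followed by $a\le1/|R|$ and $|R|h^+\ge n_i'$:
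\begin{equation}\label{eq:loss1}
\sum_{l\ne i}\nu_l^2\Big(\frac1{n_l'}-\frac1{m_l^+}\Big)
=a^2\sum_{l\in R}\frac{h^+-m_l}{m_lh^+}
\le a^2\,\frac{n_i'-q_j}{q_jh^+}
\le a\,\frac{n_i'-q_j}{q_jn_i'}=a\tau^* .
\end{equation}

\noindent (iv) \emph{The terms in $\tau$.} If $l\ne i$ and $\tau_l>0$, then $m_l=h\le h^+$. Thus $l\in R$ and $\nu_l=a$. By (\ref{eq:tau}) and $a\le\nu_k\le 1$,
\begin{align}
\sum_{l\ne i,k}\nu_l^2\tau_l+(1-\nu_k)^2\tau_p
&\le\tau^*\big[a(1-\nu_k)+(1-\nu_k)^2\big]\nonumber\\
&\le(1-\nu_k)\tau^*\le(1-a)\tau^* .\label{eq:loss2}
\end{align}

Adding (\ref{eq:pool}), (\ref{eq:loss1}) and (\ref{eq:loss2}), we find that the left side of (\ref{eq:variance}) is at most
\[
\frac1{n_i'}+\tau^*+\sum_{l<j}\frac{\lambda_l^2}{q_l}=\frac1{q_j}+\sum_{l<j}\frac{\lambda_l^2}{q_l},
\]
as required.\hfill\IEEEQED

\subsection{Proof of achievability (Proposition \ref{prop:achieve})}
Rescaling the observations does not affect the policy, so we take $\bar\sigma=1$. Put
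\[
\Lambda=\max_j|\lambda^{(j)}|,\qquad C=\frac{2\rho^*\Lambda K}{w_K},\qquad \epsilon=\frac{\rho^*\bar G^2}{s_0w_K}.
\]
We may assume that $C\bar G<s_0$, since the claim is otherwise trivial. Generate an independent table $(Y_{l,t})_{l\le K,\,t\le T}$ in advance, and let the $t$th pull of arm $l$ return $Y_{l,t}$.

\vspace*{.1in}
\noindent (i) \emph{Small steps.} Let $\mathcal G$ be the event that $|Y_{l,t}-\mu_l|\le\epsilon q_K/2$ for all $l$ and $t$. The Chernoff bound with (\ref{eq:mgf}) gives
\begin{equation}\label{eq:bad}
P(\mathcal G^c)\le2KT\exp\big(s_0^2/2-s_0\epsilon q_K/2\big)=\exp\big(-T\rho^*\bar G^2/2+o(T)\big).
\end{equation}
On $\mathcal G$, for $n\ge q_K$,
\[
|\bar Y_l(n+1)-\bar Y_l(n)|=\frac{|Y_{l,n+1}-\bar Y_l(n)|}{n+1}\le\epsilon .
\]
So Proposition \ref{prop:error} applies. An error on $\mathcal G$ implies (\ref{eq:two-events}) for one of at most $2^{K+1}KT^K$ deterministic tuples $(S,n,k,p)$. We fix one such tuple, with $|S|=j$.

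\vspace*{.1in}
\noindent (ii) \emph{A linear statistic.} Take $\lambda=\lambda^{(j)}$, and take $\nu$ from Proposition \ref{prop:variance}. For $l\in S$, write
\[
x_l=\bar Y_l(n_l),\qquad x_l'=\bar Y_l(\lfloor n_l'\rfloor),\qquad \xi_l=x_l'-x_l .
\]
These are functions of the table, whether or not the policy observes them. Let $\beta=\nu_k$ if $p=i$, and $\beta=|\lambda|$ if $p=k$. Define
\begin{equation}\label{eq:Z}
Z=\sum_{l\ne i,k}\nu_l(x_p-x_l)+\beta(x_i'-x_k'),
\end{equation}
where sums run over $S$. The event (\ref{eq:two-events}) implies $Z\le\Lambda K\epsilon$.

Substitute $x_l=x_l'-\xi_l$ and use $\sum_{l\ne i,k}\nu_l=|\lambda|-\nu_k$. For either value of $p$, this gives
\begin{equation}\label{eq:Z2}
Z=|\lambda|x_i'-\sum_{l\ne i}\nu_lx_l'+\sum_{l\ne i,k}\nu_l\xi_l-(|\lambda|-\nu_k)\xi_p .
\end{equation}
Each $\xi_l$ has mean zero. By (\ref{eq:signal}), (\ref{eq:nested}) and symmetry,
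\[
E[Z]=\sum_{l\in S\setminus\{i\}}\nu_l(\mu_i-\mu_l)\ge G_j\big((\mu_i-\mu_l)_{l\in S\setminus\{i\}}\big)\ge\bar G .
\]

\noindent (iii) \emph{Its coefficients.} Write $Z=\sum_{l,t}\alpha_{l,t}Y_{l,t}$. From (\ref{eq:Z}), $|\alpha_{l,t}|\le2\Lambda/q_K$. The coefficient vectors of the variables $x_l'$ and $\xi_l$, $l\in S$, are mutually orthogonal. Their squared norms are $1/\lfloor n_l'\rfloor$ and $1/n_l-1/\lfloor n_l'\rfloor$, respectively.

By (\ref{eq:Z2}), $\sum\alpha_{l,t}^2$ therefore equals the left side of (\ref{eq:variance}), up to a rounding error of order $T^{-2}$. Proposition \ref{prop:variance} and (\ref{eq:noise}) now give, uniformly over the tuples,
\[
\sum_{l,t}\alpha_{l,t}^2\le\frac{1+O(1/T)}{\rho^*T}.
\]

\noindent (iv) \emph{The Chernoff bound.} Let $\zeta=\rho^*\bar GT$. Then $\zeta|\alpha_{l,t}|\le(1+o(1))C\bar G/K<s_0$ for large $T$. By (\ref{eq:mgf}) and independence,
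\begin{align*}
\log P(Z\le\Lambda K\epsilon)&\le-\zeta(\bar G-\Lambda K\epsilon)+\frac{\zeta^2}{2}\sum_{l,t}\alpha_{l,t}^2\\
&\le-T\,\frac{\rho^*\bar G^2}{2}\Big(1-\frac{C\bar G}{s_0}\Big)+O(1).
\end{align*}
There are only polynomially many tuples. A union bound, together with (\ref{eq:bad}), completes the proof.\hfill\IEEEQED

\section{Proof of the explicit bounds (Proposition \ref{prop:explicit})}\label{app:explicit}
Call $u\in(0,\infty)^K$ \emph{feasible} if $V_j(u,\Delta)\ge G_j(\Delta)^2$ for all $j$ and all positive $\Delta$. By homogeneity, $1/\rho^*$ is the least total of a feasible vector. By (\ref{eq:quadratic}) and the Cauchy--Schwarz inequality, every probability vector $\nu$ of length $j-1$ satisfies
\begin{equation}\label{eq:CS}
V_j(u,\Delta)\ge\frac{(\nu^T\Delta)^2}{1/u_j+\sum_{l<j}\nu_l^2/u_l}.
\end{equation}
Symmetry and concavity give $G_j(\Delta)^2\le\gamma_j\bar\Delta^2$, where $\bar\Delta$ is the average of the entries of $\Delta$. By (\ref{eq:nested}), $\gamma_j$ is nonincreasing in $j$.

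\vspace*{.1in}
\noindent (i) \emph{The lower bound.} Let $u$ be feasible, with partial sums $t_j$. Since $V_j(u,\mathbf 1)=u_jt_{j-1}/t_j\ge\gamma_j$, we have $t_{j-1}>\gamma_j$ and $t_j\ge t_{j-1}^2/(t_{j-1}-\gamma_j)$. In particular $t_2\ge4\gamma_2=s_2$. The map $t\mapsto t^2/(t-\gamma_j)$ is increasing for $t\ge2\gamma_j$. So $t_K\ge s_K$ by induction.

\vspace*{.1in}
\noindent (ii) \emph{Equality.} Take $u_1=s_1$ and $u_j=s_j-s_{j-1}$, so that $1/u_j+1/s_{j-1}=1/\gamma_j$. With $\nu_l=u_l/s_{j-1}$, (\ref{eq:CS}) gives $V_j(u,\Delta)\ge\gamma_j(\nu^T\Delta)^2$. For $G_{\min}$, this is at least $G_j(\Delta)^2$. For $j\le3$, the vector $\nu$ is uniform because $u_1=u_2$, so the same conclusion holds for any $G$. In both cases $u$ is feasible.

\vspace*{.1in}
\noindent (iii) \emph{The upper bound.} Take $u_1=2\gamma_2$ and $u_j=\gamma_jj/(j-1)$ for $j\ge2$. This vector is nonincreasing and has total $\bar s_K$. With $\nu$ uniform, the denominator in (\ref{eq:CS}) is at most $j/((j-1)u_j)=1/\gamma_j$. So $u$ is feasible. For $j=K\ge3$, this bound on the denominator is strict, since $u_1>u_K$. Hence $u_K$, which appears in no other constraint, can be decreased. This proves $1/\rho^*<\bar s_K$.

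\vspace*{.1in}
\noindent (iv) \emph{Elimination policies.} Suppose that an elimination policy guarantees $\rho B$, and take $\sigma=1$. Fix $j\ge2$ and a small $\epsilon>0$. Let the target have mean $1$, let $j-1$ distractors have mean $0$, and let the other arms have mean $-L$, with $L\ge1$.

Change the law of the observations that the leading $j$ arms receive up to the end of the stage with $j$ arms. Give the target mean $1/j-\epsilon$, and give the other $j-1$ arms mean $1/j$. Under the new law, with probability tending to one, the distant arms are discarded first and the target next. The data processing inequality, used as in Proposition \ref{prop:converse}, gives
\[
\rho B\le\frac{v_j}{2}\Big[\Big(1-\frac1j+\epsilon\Big)^2+\frac{j-1}{j^2}\Big].
\]
Let $\epsilon\to0$ and $L\to\infty$ to get $v_j\ge\rho\gamma_jj/(j-1)$. Summing over $j$, with $v_1=v_2$, gives $\rho\bar s_K\le1$.\hfill\IEEEQED

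\end{document}
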